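# Speed versus Lipschitz stability of deterministic algorithms for convex programs and strongly monotone variational inequalities in high dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how fast a deterministic first-order method can be in high dimension if its output after $N$ evaluations must be a $q$-Lipschitz function of the starting point. Let $q\ge1$ and $\nu=\min\{N,\ln q\}$. For convex programs with an $L$-Lipschitz gradient and a solution at distance $R$, the best objective error has order $LR^2/(N(1+\nu))$. Thus the rate $1/N^2$ forces exponential sensitivity to the starting point. For strongly monotone Lipschitz operators with large condition number $\kappa$, the logarithm of the best error reduction has order $N/K+\sqrt{N\nu/K}$, up to an additive constant. Here $K=\kappa$ for gradients and $K=\kappa^2$ in general. The lower bounds cover all Borel methods in sufficiently large dimension, with no span or symmetry assumption. The matching algorithms apply to mixed problems whose cost operator is defined on the whole space.

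**Keywords.** Mixed variational inequality, contraction and nonexpansiveness, acceleration, initialization stability, oracle complexity.

**Mathematics Subject Classification:** 65K10, 90C25, 90C60

## 1 Introduction

Anh and Muu [1] solve strongly monotone and cocoercive mixed variational inequalities by choosing a regularization parameter that makes the iteration mapping contractive or nonexpansive. Faster methods exist (see e.g. [5, 11, 13]), but their analysis compares an iterate only with the solution. Attia and Koren [2] showed that Nesterov's method can amplify a change of the starting point exponentially. They asked whether another method with rate $O(1/N^2)$ is polynomially stable. Up to logarithmic factors, the answer is positive for the uniform stability of learning theory [3], and for initial perturbations of a size prescribed in advance [15]. A polynomial trade-off between uniform stability and speed is given in [6].

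In this paper we ask how much speed is gained when the nonexpansiveness in [1] is relaxed to a Lipschitz constant $q$. We answer this up to absolute constants for deterministic Borel methods with dimension-free guarantees. For smooth convex programs, a polynomially growing $q$ improves the rate $1/N$ only to $1/(N\ln N)$. In this setting, therefore, the question of [2] has a negative answer when initialization stability is required for perturbations of every size. We also find the trade-off for strongly monotone operators, with and without a potential.

The main step associates with an arbitrary method one polynomial that reflects both its speed and its stability. Polynomial lower bounds for speed alone are due to Nemirovski [10]; see [4] for complex spectra. We borrow three further ideas: changing the derivative between two nearby trajectories [2], adding a new orthogonal direction to each answer (compare [7]), and hiding an instance by a random embedding [14]. The new difficulty is that an arbitrary method may behave in unrelated ways at two nearby starting points, while both runs must come from the same operator.

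## 2 Fixed Point Formulations and Lower Bounds

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Given $F:\mathbb R^n\to\mathbb R^n$, we seek $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\forall x\in C.\tag{2.1}$$
For $\alpha>0$, the solutions are the fixed points of
$$h_\alpha(x):=\operatorname{argmin}\Big\{\frac\alpha2\|y-x\|^2+\langle F(x),y-x\rangle+\varphi(y)\ \Big|\ y\in C\Big\}.\tag{2.2}$$

**Remark 2.1** In [1] the cost operator may be multivalued, so our lower bounds apply there a fortiori. The iteration mapping of [1] is in fact single-valued, by a classical argument (see [8]). Let $F$ be monotone and Hausdorff Lipschitz, $x\in\operatorname{ri}C$, $v\in C-C$ and $w,w'\in F(x)$. Choose $w_t\in F(x+tv)$ tending to $w'$ as $t\downarrow0$. Monotonicity gives $\langle w'-w,v\rangle\ge0$, and symmetry gives equality. By continuity this extends to all $x\in C$, so (2.2) does not depend on the element of $F(x)$ used.

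Fix $0<\beta<L$ and put $\kappa=L/\beta$. We use the following terms.

• In the *general case*, $F$ is any $\beta$-strongly monotone, $L$-Lipschitz mapping. We put $K=\kappa^2$ and $\Omega=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge\beta,\ |\lambda|\le L\}$.

• In the *potential case*, we assume in addition that $F=\nabla f$. We put $K=\kappa$ and $\Omega=[\beta,L]$.

• An *$N$-method* receives a starting point $x$, queries points $y^1,\dots,y^N\in\mathbb R^n$ and returns $H(x)=y^{N+1}$. The answer at $y$ is $F(y)$, together with $f(y)$ when $F=\nabla f$. Each $y^i$ is an arbitrary Borel function of $x$ and the earlier answers. These functions may depend on $n,N,\beta,L,C,\varphi$.

• The method has *type* $(r,q)$ if, for all $F$ in the case considered and all $x,x'\in C$,
$$\|H(x)-x^*\|\le r\|x-x^*\|,\qquad \|H(x)-H(x')\|\le q\|x-x'\|.\tag{2.3}$$

• A pair $(r,q)$ of positive numbers is *attainable* with $N$ evaluations if, for $C=\mathbb R^n$ and $\varphi=0$, an $N$-method of this type exists for infinitely many $n$.

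For example, by [1, Theorem 2.1], $N$ iterations of $h_\alpha$ with $\alpha=L^2/\beta$ give $r=q=(1-\kappa^{-2})^{N/2}$.

**Theorem 2.1** *Let $(r,q)$ be attainable with $N$ evaluations. In the general case let $\beta\le a<L$ and $s=\sqrt{L^2-a^2}$. In the potential case let $\beta<a<L$ and $s=\sqrt{(a-\beta)(L-a)}$. Then there is a real polynomial $P$ of degree at most $N$ such that $P(0)=1$, $|P|\le r$ on $\Omega$, and*
$$|P(\lambda)|\le q\Big(1+\frac{|\lambda-a|^2}{s^2}\Big)^{N/2}\quad\forall\lambda\in\mathbb C.\tag{2.4}$$

The proof requires some notation and two lemmas. All balls are closed. For $a\in(\beta,L)$ write $F=a(I-u)$. In the potential case also write $f=a(\frac12\|\cdot\|^2-\psi)$, so that $u=\nabla\psi$.

A *field* is a smooth mapping $u$ of a Euclidean space into itself, given in the potential case together with its potential $\psi$. Equality of fields includes equality of potentials. In the general case all statements about potentials are to be ignored. We write $[g,c]$ for the constant field $g$ with potential $\langle g,\cdot\rangle+c$. For a smooth scalar function $\chi$, the field $\chi*u$ is $\chi u$ in the general case, and has potential $\chi\psi$ in the potential case.

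Let $\mathcal J$ consist of the square matrices $M$, symmetric in the potential case, for which $a(I-M)$ is $\beta$-strongly monotone and has norm at most $L$. This set is convex in each dimension and is closed under direct sums and orthogonal conjugation. Its elements have norm at most $b_1=1+L/a$. It contains every matrix of norm at most $b_0=\min\{a-\beta,L-a\}/a$, subject to symmetry in the potential case.

A field is *$\mu$-admissible* if its Jacobian lies in $\mu\mathcal J$ everywhere. The parameters $\mu$ add when fields are added. A $1$-admissible field gives an operator $F$ of the required class.

**Lemma 2.1** *For every $\eta>0$ there is $\theta\in(0,1/4)$, independent of the dimension, with the following property. Let $u_0,u_1$ be $\mu$-admissible with $0\le\mu\le1$, let $\rho>0$, and suppose that*
$$\|u_1(p)-u_0(p)\|\le\theta\rho,\qquad|\psi_1(p)-\psi_0(p)|\le(\theta\rho)^2.$$
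*Then some $(\mu+\eta)$-admissible field equals $u_1$ on $B(p,\theta\rho)$ and equals $u_0$ outside $B(p,\rho)$.*

We call this *gluing $u_1$ into $u_0$ on $B(p,\rho)$*.

**Proof.** Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $t=\|y-p\|$, put
$$\chi(y)=\phi\Big(\frac{\ln(\rho/t)}{\ln(1/\theta)}\Big),\qquad\chi(p)=1.$$
Then $t\|\nabla\chi\|+t^2\|\nabla^2\chi\|=O(1/\ln(1/\theta))$. For $t\ge\theta\rho$ we have $\|u_1-u_0\|\le(1+2b_1)t$ and $|\psi_1-\psi_0|\le(2+b_1)t^2$. Hence the Jacobian of $u_0+\chi*(u_1-u_0)$ differs from $(1-\chi)Du_0+\chi Du_1\in\mu\mathcal J$ by a matrix of norm $O(1/\ln(1/\theta))$, symmetric in the potential case. For small $\theta$ this norm is at most $\eta b_0$. □

**Lemma 2.2** *Let $G=2^N$ and $T_0<\dots<T_G$. One can label $N$ real numbers "on" or "off" as they arrive so that, for some $k<G$ determined by the labels, all on-numbers are at most $T_k$ and all off-numbers exceed $T_{k+1}$.*

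**Proof.** Start with $(k,k')=(0,G)$ and let $j=(k+k')/2$. If the next number is at most $T_j$, label it on and replace $k$ by $j$. Otherwise label it off and replace $k'$ by $j$. After $N$ steps, $k'=k+1$. □

We call this procedure a *switch*, and $k$ its *final position*.

**Proof of Theorem 2.1.** We answer queries using three orthogonal components. A component in $V$ tests the speed of the method. A very small component in $W$ tests its stability. A large component in $Z$ hides the location of the solution and forces $P(0)=1$.

*Step 1: a finite test.* By compactness of bounded sets of polynomials of degree at most $N$, we may assume $a>\beta$ and decrease $s$ slightly. Let $\mathcal P$ be the compact convex set of real polynomials of degree at most $N$ satisfying $P(0)=1$ and (2.4).

Take $\lambda_1,\dots,\lambda_t$ in the relative interior of $\Omega$ and a probability vector $\pi$. It suffices to find $P\in\mathcal P$ with
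$$\sum_j\pi_j|P(\lambda_j)|^2\le r^2.\tag{2.5}$$
Indeed, the left side is convex in $P$ and linear in $\pi$. The minimax theorem then gives one $P\in\mathcal P$ with $|P(\lambda_j)|\le r$ for all $j$, and compactness gives one that works on $\Omega$.

Adding points of weight zero, assume $t>N$. Regard $V=\mathbb C^t$ as a real space, and put
$$A=\operatorname{diag}(\lambda_j),\qquad M=I-A/a,\qquad g_0=(\sqrt{\pi_j})_j,\qquad b=s/a.$$
The left side of (2.5) is $\|P(A)g_0\|^2$. In the general and potential cases, respectively, let
$$A'=\begin{pmatrix}a&-s\\ s&a\end{pmatrix},\qquad A'=\begin{pmatrix}a&s\\ s&\beta+L-a\end{pmatrix}.$$
Both $A$ and $A'$ satisfy the monotonicity and norm bounds strictly. So $M$ and $I-A'/a$ lie in $\mu_0\mathcal J$ for some $\mu_0<1$. Taking a direct sum with zero and conjugating, we obtain:
$$\text{if } v\ne0,\ m\perp v,\ \|m\|=b\|v\|,\ \text{ then } Bv=m \text{ for some }B\in\mu_0\mathcal J.\tag{2.6}$$

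Put $\eta=(1-\mu_0)/(N+5+G)$ and take $\theta$ from Lemma 2.1. Let $\varepsilon\in(0,1/4)$ be small. Constants in $O(\varepsilon)$ depend only on the data fixed before $\varepsilon$.

*Step 2: a rule with finitely many outcomes.* Put $R_0=r+1$ and $R_{l+1}=\theta^{-G-1}R_l/\varepsilon$. Let $Z$ have an orthogonal basis $z_0,\dots,z_{G-1}$ with $\|z_l\|=R_l/\varepsilon$, and put $z=\sum_lz_l$.

We use a *main switch* with thresholds $R_0,\dots,R_G$. For each $l<G$ we also use a *switch $l$* with thresholds $\theta^{-j-1}\|z_l\|$, $0\le j\le G$. All switches receive the same $N$ numbers. The thresholds of switch $l$ lie in $[R_l,R_{l+1}]$. Therefore
$$\text{if the main switch ends at }k,\text{ then switch }k\text{ gives the same labels.}\tag{2.7}$$
An index $i\in\{1,\dots,N\}$ is *active* if the main switch labels it on.

Let $W$ have an orthonormal basis $e_0,\dots,e_N$, and put $m_0=e_0$. At step $i$ the rule produces a triple $(g_i,c_i,m_i)\in V\times\mathbb R\times W$. It maintains a set $J$, initially $\{0\}$, such that the $g_j$, $j\in J$, are linearly independent. On their span define linear maps by
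$$\Lambda g_j=m_j,\qquad\Sigma g_j=1\qquad(j\in J).$$
The rule also maintains a field $\Gamma$ on $V$, initially $p\mapsto Mp$ with potential $\frac12\langle Mp,p\rangle$.

Inductively, only finitely many lists of triples can occur before step $i$. Let $D_i\ge1$ bound $\|\Lambda\|$ for all these lists. With $\rho_0=1$, put $\rho_i=\min\{\varepsilon/D_i,\ \theta\rho_{i-1}/3\}$.

If $i$ is inactive, its triple is zero. If $i$ is active, the rule receives a point $p_i\in\operatorname{span}\{g_j:j\in J\}$ with $\|p_i\|\le R_G$. It sets $v_i=\Lambda p_i$ and distinguishes two cases.

(a) If $\|p_i-p_j\|\le2\rho_i$ for an earlier active $j$, it copies the triple of $j$.

(b) Otherwise it chooses $g_i$ outside the current span and within $\theta\rho_i$ of $\Gamma(p_i)$. It chooses $c_i$ so that the potentials of $[g_i,c_i]$ and $\Gamma$ differ at $p_i$ by at most $(\theta\rho_i)^2$. It glues $[g_i,c_i]$ into $\Gamma$ on $B(p_i,\rho_i)$. Finally it adds $i$ to $J$ and puts $m_i=b\ell_ie_i$, where $\ell_i$ is the least positive multiple of $\varepsilon$ with $\ell_i\ge\|v_i\|$.

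A gluing changes $\Gamma$ by at most $2b_1\rho_i$ and its potential by at most $2b_1\rho_i^2$. Thus both stay uniformly within $O(\varepsilon)$ of their initial values. Since $p_i$ is bounded and $\dim V>N$, we can choose $g_i$ and $c_i$ from finite grids fixed in advance. There are finitely many possible $\ell_i$ as well, which completes the induction.

Call the list of all labels and triples a *history*. Let $D\ge1$ bound $\|\Lambda\|$ over the finitely many histories, and put $\rho=\theta\rho_N\le\varepsilon$.

After step $i$, the field $\Gamma$ equals $[g_j,c_j]$ on $B(p_j,\theta\rho_i)$ for every active $j\le i$. In case (a) this follows from $3\rho_i\le\theta\rho_{i-1}$. In case (b) the gluing ball misses these balls for the earlier indices. Hence the final $\Gamma$ is $(\mu_0+N\eta)$-admissible, and for every active $i$,
$$\Gamma=[g_i,c_i]\ \text{ on }B(p_i,\rho),\qquad\|g_i-Mp_i\|=O(\varepsilon).\tag{2.8}$$
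Each active $i$ has a unique *source* $j\in J\setminus\{0\}$ with the same triple. Following the chain of copies gives $\|v_i-v_j\|\le2N\varepsilon$.

*Step 3: two similar runs.* Partition $B(0,R_G)\subset V$ into finitely many cells of diameter at most $\rho/(4D)$. A *record* is a history together with the cells of its points $p_i$. Let $d_0$ exceed the number of records. Take copies $W^1,\dots,W^{d_0}$ of $W$, write $w^d$ for the copy of $w$ in $W^d$, and put
$$Y=W^1\oplus\dots\oplus W^{d_0},\qquad X=V\oplus Y\oplus Z.$$
Let $\tau\in(0,\varepsilon]$ be small, as specified in Step 5 in terms of quantities already fixed.

Given a linear isometry $U:X\to\mathbb R^n$ and a method of type $(r,q)$, define *run $d$* as follows. It starts from $U\zeta_0$, where $\zeta_0=g_0+\tau m_0^d+z$. When $y^i$ is queried, the switches receive $\|y^i-Uz\|$. If $i$ is active, $p_i$ is the orthogonal projection of $U^Ty^i$ onto the current span of the $g_j$. Since $z\perp V$, we have $\|p_i\|\le\|y^i-Uz\|\le R_G$. We answer as if
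$$u(y^i)=U\zeta_i,\qquad\psi(y^i)=\langle U\zeta_i,y^i\rangle+c_i-\sum_{l\text{ on}}\|z_l\|^2,\qquad\zeta_i=g_i+\tau m_i^d+\sum_{l\text{ on}}z_l.\tag{2.9}$$
The sums run over the switches $l$ that label step $i$ on. Define $p_{N+1}$ and $v_{N+1}=\Lambda p_{N+1}$ from the output in the same way.

To choose $U$, fix $d$, a history and $i\le N+1$, and put $S_i=\operatorname{span}\{\zeta_0,\dots,\zeta_{i-1}\}$. If the method is given the answers of this fixed history, then $y^i$ is a Borel function of $U|_{S_i}$. Let $U$ be uniformly distributed. Conditionally on $U|_{S_i}$, its restriction to $S_i^\perp$ is a uniform isometry into $(US_i)^\perp$. Consequently, with $0/0=0$,
$$\mathbb E\,\frac{\operatorname{dist}^2(U^Ty^i,S_i)}{\|y^i\|^2}\le\frac{\dim X}{n-N-1}.$$
Sum over the finitely many choices of $d$, history and $i$. Given $\iota>0$, attainability lets us take $n$ so large that some $U$ satisfies $\operatorname{dist}(U^Ty^i,S_i)\le\iota\|y^i\|$ for all these choices. Fix this $U$. The inequality then holds in all the actual runs.

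Consider run $d$, and let $k$ be the final position of its main switch. By (2.7) and (2.9), a vector of $S_i$ with $V$-component $p$ has $Y$-component $\tau(\Lambda p)^d$, and its component along $z_k$ is $(\Sigma p)z_k$.

Suppose that $\|y^i-Uz\|\le R_k$. Then $\|y^i\|\le R_G+\|z\|$, and the coefficient of $z_k$ in $U^Ty^i$ is within $R_k/\|z_k\|=\varepsilon$ of $1$. The point of $S_i$ nearest to $U^Ty^i$ has $V$-component within $\iota\|y^i\|$ of $p_i$. So, if $\iota$ was chosen small enough,
$$\|\Pi_VU^Ty^i-p_i\|\le\rho/4,\qquad\|\Pi_YU^Ty^i-\tau v_i^d\|\le\varepsilon\tau,\qquad|\Sigma p_i-1|\le2\varepsilon,\tag{2.10}$$
where $\Pi$ denotes orthogonal projection. In particular, (2.10) holds for all active $i$.

By the choice of $d_0$, two runs have the same record. We number them $1$ and $2$, and mark the quantities of run $2$ with primes.

*Step 4: the polynomial of a run.* In either run, for $i\in J\setminus\{0\}$ and for $i=N+1$, write $p_i=\sum_j\gamma_{ij}g_j$. In this step, sums run over $j\in J$ with $j<i$. The $m_j$ are orthogonal, so
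$$\|v_i\|^2=\sum_j\gamma_{ij}^2\|m_j\|^2,\qquad\|m_0\|=1,\qquad\|m_j\|\ge b\|v_j\|\quad(j>0).\tag{2.11}$$
Whenever (2.10) holds, $\sum_j\gamma_{ij}\ge1/2$, and the Cauchy–Schwarz inequality gives $1/4\le\|v_i\|^2\sum_j\|m_j\|^{-2}$. By induction, $\|v_i\|\ge\underline v$ for a constant $\underline v>0$ depending only on $b$ and $N$.

Define real polynomials by
$$Q_0=1,\qquad P_i=\sum_j\gamma_{ij}Q_j,\qquad Q_i(\lambda)=(1-\lambda/a)P_i(\lambda).$$
Then $\deg P_{N+1}\le N$. Fix $\lambda\in\mathbb C$ and put $\Xi_i=\sum_j|Q_j(\lambda)|^2/\|m_j\|^2$. By (2.11), $|P_i(\lambda)|^2\le\|v_i\|^2\Xi_i$. For $i\in J\setminus\{0\}$ it follows that
$$\frac{|Q_i(\lambda)|^2}{\|m_i\|^2}\le\frac{|\lambda-a|^2}{s^2}\,\Xi_i.$$
Thus each new index multiplies $\Xi$ by at most $1+|\lambda-a|^2/s^2$, and
$$|P_{N+1}(\lambda)|\le\|v_{N+1}\|\Big(1+\frac{|\lambda-a|^2}{s^2}\Big)^{N/2}.\tag{2.12}$$

Next put $E_i=\|p_i-P_i(A)g_0\|+|P_i(0)-1|$. Whenever (2.10) holds, (2.8) gives
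$$E_i\le2\varepsilon+\sum_{j>0}|\gamma_{ij}|\big(O(\varepsilon)+b_1E_j\big).$$
Here $|\gamma_{ij}|\le\|v_i\|/(b\|v_j\|)$, and $\|v_i\|,\|v_j\|\ge\underline v$. Induction therefore yields
$$E_i=O(\varepsilon)\|v_i\|.\tag{2.13}$$

*Step 5: one operator for both runs.* Let $\Gamma$ be the final field of run $1$. For $j\in J\setminus\{0\}$, let $O_j$ be the union of the balls $B(p_i,\rho)$ over the active $i$ with source $j$. These sets are disjoint by (2.8), because the $g_j$ are distinct.

Choose a smooth $\chi_j:V\to[0,1]$ supported in $O_j$ and equal to $1$ on the corresponding balls $B(p_i,\rho/2)$. Taking $\chi_j=1-\prod_i(1-\phi_i)$, with translates $\phi_i$ of one bump function, bounds its first two derivatives in terms of $\rho$ and $N$.

Put $\bar v_j=\ell_jv_j/\|v_j\|$. This vector lies in the span of $e_0,\dots,e_{j-1}$ and so is orthogonal to $m_j$. By (2.6), some $B_j\in\mu_0\mathcal J$ satisfies $B_j\bar v_j=m_j$. On $W^1\oplus W^2$, start from the linear field $B_j\oplus B_j$ with its quadratic potential.

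Glue in $[m_j^1,0]$ on $B(\bar v_j^1,\underline v/2)$ and $[m_j^2,0]$ on $B(\bar v_j^2,\underline v/2)$. This is allowed because at each center the two fields have the same value and both potentials vanish. The two balls are disjoint and miss the origin. Then glue the result into the zero field on $B(0,(\ell_j+\underline v)/\theta)$. We obtain a $(\mu_0+3\eta)$-admissible field $u_j$ with potential $\psi_j$. Since $\ell_j\le DR_G+\varepsilon$, both are bounded by constants fixed before $\tau$.

Let $u_j^\tau(v)=\tau u_j(v/\tau)$, with potential $\tau^2\psi_j(v/\tau)$. We extend fields to orthogonal sums by a direct sum with zero. On $V\oplus W^1\oplus W^2$, put
$$\tilde u=\Gamma+\sum_j\chi_j*u_j^\tau.$$
Its Jacobian at $(p,v)$ differs from
$$D\Gamma(p)\oplus\sum_j\chi_j(p)Du_j(v/\tau)$$
by at most $\tau$ times a constant fixed before $\tau$. At most one term of the last sum is nonzero. We require $\tau$ to be so small that the difference has norm at most $\eta b_0$. Then $\tilde u$ is $(\mu_0+(N+4)\eta)$-admissible. Transport it to $\mathbb R^n$ by $U$.

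Let $i$ be active with source $j$. By (2.10) and the equality of the records, the $V$-components of $U^Ty^i$ and $U^Ty'^i$ lie in $B(p_i,\rho/2)$. Their components in $W^1\oplus W^2$, divided by $\tau$, lie within $(2N+3)\varepsilon$ of $\bar v_j^1$ and $\bar v_j^2$, respectively. For small $\varepsilon$ this is less than $\theta\underline v/2$. Hence, at each active query of run $d\in\{1,2\}$, the field $\tilde u$ equals $[U(g_i+\tau m_i^d),c_i]$.

At $Uz$, the field $\tilde u$ and its potential are $O(\varepsilon)$. We may therefore glue $\tilde u$ into the zero field on $B(Uz,R_k/\theta)$. The result is unchanged at the active queries. It vanishes at the inactive ones, since $R_k/\theta\le R_{k+1}$.

Finally, let $k_l$ be the final position of switch $l$, which is the same in both runs. Glue $[Uz_l,-\|z_l\|^2]$, whose potential vanishes at $Uz$, into the zero field on $B(Uz,\theta^{-k_l-2}\|z_l\|)$. The result is $\eta$-admissible. It equals $[Uz_l,-\|z_l\|^2]$ at the queries that switch $l$ labels on, and it vanishes at the others.

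Add these $G$ fields to the preceding one. The sum $u$ is admissible with parameter $\mu_0+(N+5+G)\eta=1$, and it gives exactly the answers (2.9) in both runs. So both are true runs of the method on $F=a(I-u)$.

*Step 6: conclusion.* We have $u(Uz)=Uz+O(\varepsilon)$, so $\|x^*-Uz\|\le\|F(Uz)\|/\beta=O(\varepsilon)$. Both starting points are therefore at distance $1+O(\varepsilon)$ from $x^*$. By (2.3), both outputs lie within $r+O(\varepsilon)\le R_0$ of $Uz$. Thus (2.10) and (2.13) also hold for $i=N+1$, and $\|p_{N+1}\|,\|p'_{N+1}\|\le r+O(\varepsilon)$.

The starting points are at distance $\sqrt2\tau$ from each other. By (2.3) and (2.10),
$$\tau\sqrt{\|v_{N+1}\|^2+\|v'_{N+1}\|^2}-2\varepsilon\tau\le\sqrt2\,q\tau.$$
Hence $\|v_{N+1}\|\le q+2\varepsilon$ in one of the runs. By (2.12) and (2.13), its polynomial $P_{N+1}$ satisfies (2.4) with $q+2\varepsilon$ in place of $q$, and
$$P_{N+1}(0)=1+O(\varepsilon),\qquad\|P_{N+1}(A)g_0\|\le r+O(\varepsilon).$$
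A limit point of these polynomials as $\varepsilon\to0$ belongs to $\mathcal P$ and satisfies (2.5). □

**Remark 2.2** In the general case, $a=\beta$ and $\lambda=0$ in (2.4) give $q\ge(1-\kappa^{-2})^{N/2}$, which is the constant reached in [1]. Our concern is the range $q\ge1$, where the two bounds on $P$ interact.

**Theorem 2.2** *Let $K\ge144$, $q\ge1$ and $\nu=\min\{N,\ln q\}$. In either case, if $(r,q)$ is attainable with $N$ evaluations, then*
$$\ln\frac1r\le36\frac NK+15\sqrt{\frac{N\nu}K}.\tag{2.14}$$

**Proof.** Let $3\le\xi\le\sqrt K/2$. In the general case apply Theorem 2.1 with $a=\beta$, and put $p(w)=P(\beta-\beta w)$. In the potential case apply it with $a=\beta(1+\xi^2)\le L/2$, and put $p(w)=P(\beta-\beta w^2)$. In both cases $p(1)=1$, and $|p|\le r$ on the imaginary segment $[-\mathrm i\xi,\mathrm i\xi]$.

Let $|w|=\xi$, and let $\lambda$ be the corresponding argument of $P$. In the general case $|\lambda-a|^2/s^2=\xi^2/(K-1)$. In the potential case $|\lambda-a|\le2\beta\xi^2$ and $s^2\ge\beta\xi^2L/2$. In both cases the ratio is at most $8\xi^2/K$, so
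$$\ln|p(w)|\le\ln q+4N\xi^2/K.$$

In the half-disc $\{|w|<\xi,\ \operatorname{Re}w>0\}$, the semicircle has harmonic measure $\omega=\frac4\pi\arctan\frac1\xi\le\frac12$ at the point $1$. Since $\ln|p|$ is subharmonic,
$$0\le(1-\omega)\ln r+\omega\big(\ln q+4N\xi^2/K\big).$$
As $\omega/(1-\omega)\le3/\xi$, we get
$$\ln\frac1r\le\frac{3\ln q}\xi+\frac{12N\xi}K.$$
If $\ln q\le N$, the choice $\xi=3+\frac14\sqrt{K\nu/N}$ is allowed and gives (2.14).

If $\ln q>N$, take $\xi=\sqrt K/2$. By Bernstein's lemma [12], a polynomial of degree at most $d$ that is bounded by $r$ on $[-1,1]$ is bounded by $r(t+\sqrt{1+t^2})^d\le re^{dt}$ at $\pm\mathrm it$, for $t>0$. Apply this to $w\mapsto p(\mathrm i\xi w)$ with $d=2N$ and $t=1/\xi$. It gives $\ln(1/r)\le4N/\sqrt K$, which implies (2.14). □

We now drop strong monotonicity. Let $F=\nabla f$, where $f$ is convex and $F$ is $L$-Lipschitz. By the Baillon–Haddad theorem $F$ is $1/L$-cocoercive, and (2.1) is the problem of minimizing $\Phi=f+\varphi$ over $C$. A method has *gap type* $(\sigma,q)$ if, whenever this problem has a solution $x^*$, the mapping $H:C\to C$ is $q$-Lipschitz and
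$$\Phi(H(x))-\Phi(x^*)\le\sigma L\|x-x^*\|^2\quad\forall x\in C.$$

**Theorem 2.3** *Let $q\ge1$, $C=\mathbb R^n$ and $\varphi=0$. If an $N$-method of gap type $(\sigma,q)$ exists for infinitely many $n$, then*
$$\sigma\ge\frac1{6000\,N\,(1+\min\{N,\ln q\})}.$$
*In particular, $\sigma\le c/N^2$ implies $q\ge\exp\big(N/(6000c)-1\big)$.*

**Proof.** We may assume $\sigma>0$. Put $\nu=\min\{N,\ln q\}$, $\kappa=144N(1+\nu)$ and $\beta=L/\kappa$. A $\beta$-strongly convex $f$ satisfies $f(y)-f(x^*)\ge\frac\beta2\|y-x^*\|^2$. So $(\sqrt{2\sigma\kappa},q)$ is attainable in the potential case. The right side of (2.14) is at most $\frac14+\frac54$, whence $2\sigma\kappa\ge e^{-3}$. The claim follows from $288e^3<6000$. □

**Remark 2.3** The proof of Theorem 2.1 uses a very large dimension and two extremely close starting points. We make no claim about a prescribed dimension, a prescribed perturbation size as in [15], or randomized methods.

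## 3 Algorithms

We now match Theorems 2.2 and 2.3 up to constants, for all $n$, $C$ and $\varphi$. For gradients we use Nesterov's extrapolation [11] in the form of Beck and Teboulle [5], but apply it only once every $m$ steps. Extrapolation around an inner loop is a familiar device (see e.g. [9]). Here it is useful because only the extrapolations can increase distances.

**Algorithm 3.1.** Choose integers $k,m\ge1$, and put $x^{-1}=x^0=x$.

*Iteration $j$* $(j=1,\dots,k)$. Set
$$y^j=x^{j-1}+\frac{j-2}{j+1}(x^{j-1}-x^{j-2}),\qquad x^j=h_L^m(y^j),$$
where $h_L^m$ is the $m$-th iterate of (2.2) with $\alpha=L$.

Return $x^k$.

**Theorem 3.1** *Let $F=\nabla f$ be $L$-Lipschitz on $\mathbb R^n$, with $f$ convex. Algorithm 3.1 uses $km$ evaluations and has gap type*
$$\Big(\frac2{m(k+1)^2},\ 3^{k-1}\Big).$$
*Consequently, for all $N\ge1$ and $q\ge1$ there is an $N$-method of gap type $(\sigma,q)$ with*
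$$\sigma=\frac5{N(1+\min\{N,\ln q\})}.$$

**Proof.** The mapping $h_L$ is nonexpansive by cocoercivity, as in [1, Theorem 2.3]. We have $y^1=x$, and the later extrapolation coefficients lie in $[0,1)$. By induction, $x^j$ is a $3^{j-1}$-Lipschitz function of $x$ for $j\ge1$.

By [5, Lemma 2.3], for $y\in\mathbb R^n$ and $z\in C$,
$$\Phi(h_L(y))\le\Phi(z)+\frac L2\big(\|y-z\|^2-\|h_L(y)-z\|^2\big).$$
In particular, $\Phi$ does not increase along $h_L(y),h_L^2(y),\dots$. Summing $m$ such inequalities gives
$$\Phi(h_L^m(y))\le\Phi(z)+\frac L{2m}\big(\|y-z\|^2-\|h_L^m(y)-z\|^2\big).\tag{3.1}$$

Put $t_j=(j+1)/2$, $\delta_j=\Phi(x^j)-\Phi(x^*)$ and $w^j=t_jx^j-(t_j-1)x^{j-1}$. Then $w^0=x$ and $t_jy^j-(t_j-1)x^{j-1}=w^{j-1}$. Apply (3.1) with $y=y^j$ and $z=(1-1/t_j)x^{j-1}+x^*/t_j$. Convexity gives
$$t_j^2\delta_j\le(t_j^2-t_j)\delta_{j-1}+\frac L{2m}\big(\|w^{j-1}-x^*\|^2-\|w^j-x^*\|^2\big).$$
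Since $t_1=1$ and $t_j^2-t_j\le t_{j-1}^2$, summation yields $t_k^2\delta_k\le L\|x-x^*\|^2/(2m)$. This is the first claim.

For the second, take $k=\min\{N,1+\lfloor\log_3q\rfloor\}$ and $m=\lfloor N/k\rfloor\ge N/(2k)$. Then $3^{k-1}\le q$, and the gap factor is at most $4/(N(k+1))$. Finally, $1+\min\{N,\ln q\}\le(k+1)\ln3$ and $4\ln3<5$. □

For operators without a potential we use Tseng's method [13] with a shortened step.

**Algorithm 3.2.** Choose $\vartheta\in(0,1/2]$, and put $\alpha=L/\vartheta$.

*Iteration.* Given $x$, compute $y=h_\alpha(x)$ and replace $x$ by
$$x^+=y-\frac1\alpha\big(F(y)-F(x)\big).$$

**Theorem 3.2** *Let $K\ge144$, $N\ge1$, $q\ge1$, $\nu=\min\{N,\ln q\}$ and*
$$E=\frac NK+\sqrt{\frac{N\nu}K}.$$
*In both the general and the potential case, and for all $n$, $C$ and $\varphi$, there is an $N$-method of type $(2e^{-E/60},q)$. On the other hand, no pair $(r,q)$ with $r<e^{-36E}$ is attainable with $N$ evaluations.*

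**Proof.** The last statement follows from Theorem 2.2. Put $\omega=\sqrt{K\nu/N}\le\sqrt K$, so that $E=(1+\omega)N/K$.

*Potential case.* Take $k=1+\lfloor\omega\rfloor\le2\sqrt\kappa$ and $m=\lceil16\kappa/k^2\rceil$. By Theorem 3.1 and strong convexity, one call of Algorithm 3.1 at least halves the distance to $x^*$. It uses $km\le20\kappa/k$ evaluations.

Make $S=\lfloor Nk/(20\kappa)\rfloor$ successive calls. Since $1+\omega\le2k$, we have $S\ge E/40-1$, so the error factor is $2^{-S}\le2e^{-E/60}$. Since $k(k-1)\le2\omega^2$, the logarithm of the Lipschitz constant is at most
$$S(k-1)\ln3\le\frac{\ln3}{10}\,\nu\le\ln q.$$

*General case.* If $\omega\le1$, use $N$ iterations of $h_\alpha$ with $\alpha=L^2/\beta$. This is a contraction with constant $(1-1/K)^{N/2}\le e^{-E/4}$.

If $\omega>1$, use Algorithm 3.2 with $\vartheta=\omega/(2\kappa)$. Let $\Delta$ denote the difference between corresponding quantities for two inputs. The optimality conditions of (2.2) give
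$$\|\Delta y\|^2\le\langle\Delta y,\Delta x-\alpha^{-1}\Delta F(x)\rangle.$$
Expanding $\|\Delta x^+\|^2$ and using this inequality and strong monotonicity, we obtain
$$\|\Delta x^+\|^2\le\|\Delta x\|^2-\|\Delta x-\Delta y\|^2-\frac{2\vartheta}\kappa\|\Delta y\|^2+\frac1{\alpha^2}\|\Delta F(y)-\Delta F(x)\|^2.\tag{3.2}$$
Moreover, $\|\Delta y\|\le\|\Delta x-\alpha^{-1}\Delta F(x)\|\le\sqrt{1+\vartheta^2}\,\|\Delta x\|$. So (3.2) implies
$$\|\Delta x^+\|^2\le(1+5\vartheta^2)\|\Delta x\|^2.$$

When the second input is $x^*$, the last term of (3.2) is at most $\vartheta^2\|x-y\|^2$. Therefore
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac34\|x-y\|^2-\frac{2\vartheta}\kappa\|y-x^*\|^2\le\Big(1-\frac\vartheta\kappa\Big)\|x-x^*\|^2.$$

Perform $\lfloor N/2\rfloor$ iterations. The logarithm of the Lipschitz constant is at most $5N\vartheta^2/4=5\nu/16\le\ln q$. The error factor is at most
$$\exp\Big(-\frac{(N-1)\omega}{8K}\Big)\le2e^{-E/16}.$$
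□
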